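# When does linear programming beat the ratio 1/c for the densest k-subgraph problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Densest k-Subgraph problem on unweighted graphs with $n=ck$ vertices, where $c>1$ is fixed and $n$ is large. We consider all linear formulations whose constraints do not depend on the input graph. Billionnet and Roupin conjectured that the linear programming approach cannot beat the ratio $1/c$. We prove their conjecture for every such formulation with $\exp(n^{o(1)})$ inequalities, and we show that it fails for $\exp(n^\delta)$ inequalities, for every fixed $\delta>0$. At size $\exp(n^\delta)$, $0<\delta<1$, the best ratio is $c^{-1+\Theta(\delta)}$ up to a constant factor. A deterministic algorithm achieves the ratio $c^{-1+\delta/2}/17$ in time $\exp(O(n^\delta))$. Using a rank bound of Pelleriti and Pokutta, we also show that the best ratio of linear or semidefinite formulations of size $\exp(o(n))$ is $1/\sqrt c$, up to a factor $O(\log c)$, for $c\ge4$.

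**Keywords:** Approximation, Densest subgraph, Linear programming, Extended formulations.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, and let $e_G(S)$, or simply $e(S)$, be the number of edges inside a set $S$. The DENSEST k-SUBGRAPH problem (DSP) asks for a set of $k$ vertices that maximizes $e(S)$. We write $\mathrm{OPT}(G)$ for the maximum. Throughout, $n=ck$ for a fixed rational $c>1$, we put $\alpha=1/c$, and $n$ tends to infinity. Approximation ratios are at most 1.

Billionnet and Roupin (2008) rounded a small linear relaxation of DSP deterministically, with ratio $8/(9c)$. They conjectured that this kind of approach cannot beat $1/c$. Semidefinite programming does beat it. It gives about $0.622$ for $c=2$ (Jäger and Srivastav 2005) and $\Omega((\log c)/c)$ for large $c$. The latter order is optimal in polynomial time under the Small-Set Expansion Hypothesis (Ghoshal and Lee 2022).

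On the linear side, gaps for DSP are known for the Sherali–Adams hierarchy with fewer than $\log n$ levels and $k$ polynomially smaller than $n$ (Bhaskara et al. 2012, Chlamtáč and Manurangsi 2018). We know of no earlier proof of the conjecture for general formulations, even of polynomial size.

Our contribution is to locate the size at which the conjecture stops being true, and to determine what is gained beyond it. Let $\rho_\delta$ be the best ratio of a linear formulation of DSP with at most $\exp(n^\delta)$ inequalities, these being independent of the graph (see Section 2). The following statements hold for all large $n$.

- **(a)** For every $\varepsilon>0$ there is $\delta>0$ such that $\rho_\delta\le 1/c+\varepsilon$.
- **(b)** For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that $\rho_\delta\ge 1/c+\varepsilon$.
- **(c)** For every $\delta\in(0,1)$, we have $\frac1{17}c^{-1+\delta/2}\le\rho_\delta\le 900\,c^{-1+900\delta}$.
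- **(d)** For $c\ge4$, size $\exp(n^{1-1/\ln c})$ suffices for the ratio $1/(29\sqrt c)$. There is $\kappa=\kappa(c)>0$ such that no linear or semidefinite formulation of size $\exp(\kappa n)$ beats $16(\log_2c+5)/\sqrt c$.

All the positive results come with a deterministic rounding algorithm. All the negative results are unconditional.

Section 2 describes the model and the earlier techniques. Section 3 gives the algorithm. Section 4 proves the negative parts of (a) and (c), and Section 5 proves that of (d). Section 6 compares the ratios, and Section 7 concludes.

## 2. Linear programming approaches

We use the standard model of extended formulations (Yannakakis 1991, Braun et al. 2015, Chan et al. 2016). A *linear formulation of size $R$* consists of:

- a polyhedron $Q$, in any dimension, defined by equations and $R$ inequalities;
- a point $y^S\in Q$ for each $k$-set $S\subseteq V$;
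- for each graph $G$ on $V$, an affine function $\ell_G$ with $\ell_G(y^S)=e_G(S)$ for all $S$.

It has ratio $\rho$ if $\rho\cdot\sup_Q\ell_G\le\mathrm{OPT}(G)$ for every $G$. In a semidefinite formulation, the inequalities are replaced by one semidefiniteness constraint of order $R$.

The relaxation of Billionnet and Roupin fits this model, once a variable is included for every pair of vertices. So does each level of the hierarchy of Sherali and Adams (1990). Programs whose constraints are built from the graph, such as the one of Bhaskara et al. (2010), are outside the model.

By Farkas' lemma, whenever $\sup_Q\ell_G\le\tau$ we have
$$\tau-e_G(S)=\sum_{i=0}^Ra_i(G)\,b_i(S),\qquad a_i,b_i\ge0,\tag{2.1}$$
where $b_0=1$ and $b_i(S)$ is the slack of $y^S$ in the $i$-th inequality.

We also need the continuous quadratic relaxation
$$(\underline P)\qquad\max\Big\{f(x)=\sum_{uv\in E}x_ux_v\ :\ \sum_vx_v=k,\ x\in[0,1]^n\Big\}.$$

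**Lemma 2.1.** *From a feasible point $x$ of $(\underline P)$ one can compute, in polynomial time, a $k$-set with $v$ edges such that $f(x)\le v+(1+\sqrt{2v})/2$.*

*Proof.* Billionnet and Roupin (2008, Algorithms 1 and 2, Lemma 3.3) compute a clique with some number $q$ of vertices and a $k$-set with at least $f(x)-q/8$ edges. Keep the better of this set and a $k$-set containing $\min(q,k)$ vertices of the clique. Then $\min(q,k)\le1+\sqrt{2v}$, which settles the case $q\le k$. If $q>k$, then $f(x)\le k^2/2=v+k/2$. □

The results closest to ours concern MAX-CUT. Charikar et al. (2009) proved Sherali–Adams gaps for $n^{\Omega(1)}$ levels, and Kothari et al. (2017) transferred them to all linear formulations. Conversely, Hopkins et al. (2020), following O'Donnell and Schramm (2019), showed that size $\exp(n^\delta)$ beats the ratio $1/2$.

The cardinality constraint prevents a direct use of the transfer theorem. That theorem hides a small hard instance among many unused variables, but an instance of DSP that occupies fewer than $k$ vertices is trivial. Lemma 4.1 below is a transfer result that needs no unused variables. Moreover, the Gaussian local distributions of Charikar et al. lose too much for large $c$ to give (c), so Lemma 4.6 builds new ones.

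Several ingredients are borrowed.

- Bounding the large eigenvalues of a graph by small-set expansion is due to Arora et al. (2015) and Steurer (2010).
- Conditioning to reduce correlation is due to Barak et al. (2011) and Raghavendra and Tan (2012). Its use with locally positive covariance matrices comes from the two MAX-CUT papers just cited.
- Averaging a fractional point with the uniform one appears in Serna et al. (1998).
- Lemma 4.1 uses the decomposition of rectangles of Göös et al. (2016) and Kothari et al. (2017). It also uses hypercontractivity, in a way familiar from streaming lower bounds (Kapralov and Krachun 2019).
- Defining local distributions on a closure of the queried set follows Benabbas et al. (2012), among others.

## 3. A deterministic algorithm that beats 1/c

Fix $\delta\in(0,1)$. Put $W=|E|$, and let $\mathrm{vol}(U)$ be the sum of the degrees in $U$. If at most $k$ vertices are non-isolated, then $\mathrm{OPT}=W$, the problem is trivial, and the program below is exact. We therefore assume that there are more, so that $W>k/2$.

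We first show that a graph either has a small dense set or has few large eigenvalues.

**Lemma 3.1.** *Let $\Delta>0$, $0<\sigma\le1/3$ and $2\le s\le n$. Let $Y$ be a set of vertices of degree at most $\Delta$. Let $A$ be the adjacency matrix of $G[Y]$, divided by $\Delta$ and padded with zeros to order $n$. Put $t=\lceil\ln n/\ln(1/(2\sigma))\rceil$. In polynomial time one can either find $S\subseteq Y$ with $|S|\le s$ and $e(S)>\sigma\Delta|S|/2$, or conclude that $\operatorname{tr}A^{2t}\le300\,n/s$.*

*Proof.* For each unit coordinate vector $\mathbf e_v$ and each $i<t$, let $g=A^i\mathbf e_v$ and $h=Ag$. These vectors are non-negative and have sum at most 1. Let $g'$ and $h'$ keep their $\lfloor s/2\rfloor$ largest entries. Then $\|g-g'\|_2$ and $\|h-h'\|_2$ are at most $\sqrt{2/s}$.

Let $U$ be the union of the supports of $g'$ and $h'$. Test by maximum flow whether $U\cap Y$ contains a set $S$ as in the statement (Goldberg 1984). Suppose that no test succeeds.

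For $y\ge0$ supported on $U$, summing over the level sets of $y^2$ gives
$$\sum_{u,w}A_{uw}\min(y_u^2,y_w^2)\le\sigma\|y\|_2^2 .$$
The same sum with $\max$ is at most $2\|y\|_2^2$. By Cauchy–Schwarz, the submatrix of $A$ on $U$ has norm at most $\lambda=\sqrt{2\sigma}$. Since $0\le Ag'\le h$,
$$\|h\|_2^2=\langle h',Ag'\rangle+\langle h-h',Ag'\rangle+\langle h,A(g-g')\rangle\le\big(\lambda\|g\|_2+2\sqrt{2/s}\big)\|h\|_2 .$$
Hence $\|A^t\mathbf e_v\|_2\le\lambda^t+2\sqrt{2/s}/(1-\lambda)\le17/\sqrt s$. Square this and sum over $v$. □

**Algorithm 1** (parameters $\Delta,\sigma,s$). Let $Z$ be the set of vertices of degree greater than $\Delta$, and let $X=\emptyset$. Apply Lemma 3.1 to $Y=V\setminus(Z\cup X)$ and add the set it finds to $X$. Repeat until $|X|\ge s$ or no set is found. Return $Z$ and $X$.

At the end, $|X|<2s$ and $e(X)\ge\sigma\Delta|X|/2$. If $|X|<s$, the trace bound holds for the final $Y$.

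Our linear program $(SA)$ is the Sherali–Adams program of level $r=\lfloor n^\delta/(2\ln n)\rfloor$. For each set $T$ of at most $r$ vertices, its variables form a probability distribution of a vector $\xi_T\in\{0,1\}^T$. These distributions must agree on intersections and must satisfy
$$\sum_{v\in V}\Pr[\xi_T=a,\ \xi_v=1]=k\Pr[\xi_T=a]\qquad(|T|<r,\ a\in\{0,1\}^T).$$
The objective is $\sum_{uv\in E}x_{uv}$, where $x_{uv}=\Pr[\xi_u=\xi_v=1]$. The size is at most $(2n+1)^r\le\exp(n^\delta)$.

Fix an optimal solution, of value $\mathrm{val}$. Put $x_v=\Pr[\xi_v=1]$, and let $\tilde{\mathbb E}$ be the associated linear functional on polynomials of degree at most $r$.

Let $m=\lfloor r/2\rfloor$. Draw $T=(v_1,\dots,v_m)$ uniformly from $V^m$, and draw $a$ from the distribution of $\xi_T$. Let $\mu$ be the vector of marginals conditioned on $\xi_T=a$; it is feasible for $(\underline P)$. Let $C$ be the average of the conditional covariance matrices. Then
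$$x_{uv}=\mathbb E[\mu_u\mu_v]+C_{uv},\qquad 0\le C_{vv}\le x_v .$$

**Lemma 3.2.** *For every $g\in\mathbb R^n$, we have $-\|g\|_1^2/(m-1)\le g^\top Cg\le n\|g\|_2^2/m$.*

*Proof.* Every principal submatrix of $C$ of order at most $m$ is an average of true covariance matrices. Draw $u_1,\dots,u_m$ independently with probabilities proportional to $|g_u|$, and let $y=\sum_i\operatorname{sign}(g_{u_i})\mathbf e_{u_i}$. Then
$$0\le\mathbb E\,y^\top Cy\le m+m(m-1)\,g^\top Cg/\|g\|_1^2,$$
which is the first inequality.

For the second, put $h_T=\frac nm\sum_ig_{v_i}\xi_{v_i}$. Given $\xi_T=a$, the value of $(g\cdot\xi-h_T)^2$ under $\tilde{\mathbb E}$ is the conditional variance of $g\cdot\xi$ plus the square $(g\cdot\mu-h_T(a))^2$. Therefore
$$g^\top Cg\le\mathbb E_T\tilde{\mathbb E}(g\cdot\xi-h_T)^2=\frac1m\tilde{\mathbb E}\Big[n\sum_vg_v^2\xi_v-(g\cdot\xi)^2\Big]\le\frac{n\|g\|_2^2-g^\top Cg}m .$$
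The equality is the formula for the variance of a sample mean, read as a polynomial identity on $\{0,1\}^n$. Rearranging gives $g^\top Cg\le n\|g\|_2^2/(m+1)$. □

**Lemma 3.3.** *Let $\sigma$ be constant and $s=\Omega(n)$. If Algorithm 1 ends with $|X|<s$, then*
$$\sum_{uv\in E(G[Y])}x_{uv}\le\max_\mu f(\mu)+\frac\Delta2\big((3\sigma)^{\delta/2}k+o(n)\big).$$

*Proof.* Put $p=(3\sigma)^{\delta/2}\le1$ and $M_j=\operatorname{tr}(CA^j)$. It suffices to prove $M_1\le pk+o(n)$.

Let $P$ be a polynomial whose coefficients have absolute sum at most 2. Every column of $P(A)$ has $\ell_1$-norm at most 2. So Lemma 3.2 gives $\operatorname{tr}(CP(A)^2)\ge-\theta$, where $\theta=4n/(m-1)$.

Take $P(z)=z^i(z^2-p^2)$ for $0\le i\le t-2$. This shows that the sequence $b_i=M_{2i}/p^{2i}$, $0\le i\le t$, has second differences at least $-\theta p^{-2t}$. Consequently
$$b_1\le(1-1/t)\,b_0+b_t/t+t\theta p^{-2t}.$$
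Here $0\le b_0\le k$. By Lemmas 3.1 and 3.2,
$$b_t\le p^{-2t}\,\frac nm\operatorname{tr}A^{2t}=O(p^{-2t}n/m).$$
Moreover $t=\Theta(\log n)$, and
$$p^{-2t}\le(2/3)^{\delta t}\,(n/(2\sigma))^\delta=n^{\delta-\Omega(1)} .$$
Thus $b_1\le k+o(n)$. Finally, $P(z)=z-p$ gives $2pM_1\le p^2(b_0+b_1)+\theta$. □

**Algorithm 2.** The constant $\beta=\beta(c,\delta)>0$ is chosen in the proof below.

1. Solve $(SA)$.
2. Let $Z_1$ be a set of $k$ vertices of largest degrees, and let $\Delta_1\ge1$ be the smallest degree in $Z_1$. Run Algorithm 1 with parameters $(\Delta_1,\sigma,\lfloor k/2\rfloor)$ for every multiple $\sigma$ of $\alpha$ in $(0,1/3]$. Run it also with $(4W/n,\,2\beta,\,\lceil\beta n\rceil)$.
3. List the following feasible points of $(\underline P)$.
   - The points $\alpha\mathbf 1$ and $(\alpha\mathbf 1+x)/2$, and all the vectors $\mu$.
   - For $U=Z_1$ and for each set $U$ returned in step 2, the points $\alpha\mathbf 1\pm\beta^3(\mathbf 1_U-\frac{|U|}n\mathbf 1)$.
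   - For each such $U$ with $|U|\le k$, and one $k$-set $U'\supseteq U$, the points $\mathbf 1_{U'}$, $(\mathbf 1_{U'}+x)/2$ and $(\mathbf 1_{U'}+\alpha\mathbf 1)/2$.
4. Round the best point of the list by Lemma 2.1.

**Theorem 3.4.** *Fix $c>1$ and $\delta\in(0,1)$. There is $\varepsilon>0$ such that, for large $n$, Algorithm 2 returns a $k$-set with at least*
$$\max\big(1/c+\varepsilon,\ c^{-1+\delta/2}/17\big)\cdot\mathrm{val}$$
*edges. The algorithm is deterministic and runs in time $\exp(O(n^\delta))$.*

*Proof.* The running time is polynomial in $\exp(n^\delta)$. Let $\Lambda$ be the best value of $f$ in the list. Since $\Lambda\ge\alpha^2W\to\infty$, step 4 loses only a factor $1-o(1)$. We compare $\Lambda$ with $\mathrm{val}$ in two ways.

*First bound.* Write $\Delta=\Delta_1$ and $s=\lfloor k/2\rfloor$. The point $(\mathbf 1_{Z_1}+\alpha\mathbf 1)/2$ shows that
$$\Lambda\ge\alpha\,\mathrm{vol}(Z_1)/4\ge\alpha k\Delta/4 .$$
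For a set $U$ of step 3 with $|U|\le k$, the point $(\mathbf 1_{U'}+x)/2$ shows that the edges meeting $U$ contribute at most $4\Lambda$ to $\mathrm{val}$.

Let $\sigma$ be the least multiple of $\alpha$ with $\sigma\Delta s/2>\Lambda$. Then
$$\alpha\le\sigma\le\alpha+\frac{2\Lambda}{\Delta s}\le(8+o(1))\frac\Lambda{k\Delta}.$$

Suppose that $\sigma>1/3$. The edges avoiding $Z_1$ contribute at most $k\Delta/2$, because $x_{uv}\le(x_u+x_v)/2$. So $\mathrm{val}\le(16+o(1))\Lambda$.

Suppose that $\sigma\le1/3$. The run with this $\sigma$ returns sets with $|Z|,|X|\le k$, so $e(X)\le\Lambda$. This forces $|X|<s$. By Lemma 3.3,
$$\mathrm{val}\le9\Lambda+\frac{k\Delta}2(3\sigma)^{\delta/2}+o(\Lambda)\le\big(9+4\sqrt3\,c^{1-\delta/2}+o(1)\big)\Lambda .$$
In both cases $\mathrm{val}\le(16+o(1))\,c^{1-\delta/2}\Lambda$.

*Second bound.* Take $\beta\le\min(\alpha/2,\,1-\alpha,\,1/6)$ and $\eta=\beta^{16}/25$. Suppose that $\Lambda\le(\alpha+\eta)\mathrm{val}$. Put $m_{uv}=\min(x_u,x_v)\ge x_{uv}$. Then
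$$\Lambda\ge f\Big(\frac{\alpha\mathbf 1+x}2\Big)\ge\sum_{uv\in E}\frac{(\alpha+m_{uv})^2}4\ge\alpha\,\mathrm{val}+\frac14\sum_{uv\in E}(m_{uv}-\alpha)^2 .$$
So the last sum is at most $4\eta W$, and Cauchy–Schwarz gives $\mathrm{val}\le(\alpha+2\sqrt\eta)W$. It follows that
$$\Lambda\le(\alpha^2+5\sqrt\eta)W=(\alpha^2+\beta^8)W .$$

Let $U$ be a set of step 3, with $|U|=\zeta n$. Put $a=\mathrm{vol}(U)-2\zeta W$ and
$$b=\sum_{uv\in E}(\mathbf 1_U(u)-\zeta)(\mathbf 1_U(v)-\zeta)=e(U)-\zeta^2W-\zeta a .$$
Note that $|b|\le W$. The two perturbations of $\alpha\mathbf 1$ associated with $U$ have values $\alpha^2W\pm\beta^3\alpha a+\beta^6b$. Hence $\beta^3\alpha|a|+\beta^6b\le\beta^8W$. This yields $|a|\le\beta^2W$ and $b\le\beta^2W$, and therefore
$$\mathrm{vol}(U)\le(2\zeta+\beta^2)W,\qquad e(U)\le(\zeta^2+2\beta^2)W.\tag{3.1}$$

Consider the last run of step 2. For $U=Z$ we have $\mathrm{vol}(Z)\ge4\zeta W$, so (3.1) gives $\mathrm{vol}(Z)\le2\beta^2W$. For $U=X$ we have $\zeta\le3\beta$ and $e(X)\ge4\beta\zeta W$. Since $\zeta^2+2\beta^2<4\beta\zeta$ on $[\beta,3\beta]$, (3.1) gives $\zeta<\beta$. Thus Lemma 3.3 applies, and $\mathrm{vol}(X)\le3\beta W$. We obtain
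$$\frac{\alpha^2W}{\alpha+\eta}\le\mathrm{val}\le\big(\alpha^2+6\beta+2(6\beta)^{\delta/2}+o(1)\big)W .$$
As $\beta\to0$, the left side tends to $\alpha W$ and the right side to $(\alpha^2+o(1))W$. So a small enough $\beta$ gives a contradiction. For this $\beta$ we have $\Lambda>(\alpha+\eta)\mathrm{val}$, and we take $\varepsilon=\eta/2$. □

The choice $\delta=1-1/\ln c$ gives the following.

**Corollary 3.5.** *For fixed $c\ge4$ and large $n$, DSP has a linear formulation of size $\exp(n^{1-1/\ln c})$ with ratio $1/(29\sqrt c)$. This ratio is achieved deterministically in time $\exp(O(n^{1-1/\ln c}))$.*

## 4. Limits of linear formulations

We first give a condition under which local distributions fool every small formulation. We then construct the graphs, and finally two families of local distributions on them.

### 4.1. Thin local systems

Let $\Gamma=\mathbb F_2^t$ and $q=2^t$, with $t\ge1$ fixed. For $a,z\in\Gamma^N$, let $\chi_a(z)=(-1)^{\sum_ua_u\cdot z_u}$, and let $|a|$ be the size of the support of $a$. Measures and densities refer to uniform distributions.

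A *local system of order $2d$* is a family of probability densities $\nu_T$ on $\Gamma^T$, for $T\subseteq[N]$ with $|T|\le2d$, that is consistent under taking marginals. Its moments $m(a)=\mathbb E[\nu_T\chi_a]$ do not depend on the choice of $T\supseteq\operatorname{supp}a$. Put
$$\nu=\sum_{|a|\le2d}m(a)\chi_a .$$
Then $\|\nu\|_\infty\le(qN)^{2d}$. If $F$ depends only on $z_T$, then $\mathbb E[\nu F]$ is its expectation under $\nu_T$.

We call the system *thin* if the following holds for every $I\subseteq[N]$ with $|I|\le N^{1/4}$ and every $j\ge1$: at most $N^{3j/4}$ sets of size $j$ have the form $\operatorname{supp}a\setminus I$ with $|a|\le2d$ and $m(a)\ne0$.

**Lemma 4.1.** *Let $N$ be large in terms of $q$, let $1\le d\le N^{1/20}$, and let the system be thin. Choose a permutation $\pi$ of $[N]$ and $s,x\in\Gamma^N$ uniformly and independently, and put $z_u=x_{\pi(u)}+s_u$. For every set $\mathcal A$ of pairs $(\pi,s)$ and every $\mathcal B\subseteq\Gamma^N$,*
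$$\mathbb E\big[\nu(z)\,\mathbf 1_{\mathcal A}(\pi,s)\,\mathbf 1_{\mathcal B}(x)\big]\ge-3\cdot4^{-d}.$$

*Proof.* Put $i_0=d\lceil\ln N\rceil^2$, $\ell=i_0\lceil\ln N\rceil$ and $K=4\mathrm eq$.

Let $g$ be a combination of characters with $|a|\le j$. Hypercontractivity gives $\|g\|_\ell\le(q\ell)^{j/2}\|g\|_2$ (O'Donnell 2014, Theorem 10.21). By Hölder's inequality, the average of $g$ on a set of measure $\omega$ has absolute value at most
$$\omega^{-1/\ell}(q\ell)^{j/2}\|g\|_2.\tag{4.1}$$

*Cutting the rectangle.* Start with $\mathcal A'=\mathcal A$, and repeat the following while $\mathcal A'$ has measure at least $\mathrm e^{-i_0}$. Choose a largest $I\subseteq[N]$ such that some value of $(\pi(u),s_u)_{u\in I}$ occurs on at least a fraction $(K/(qN))^{|I|}$ of $\mathcal A'$. The empty set always qualifies. Remove the elements with this value, and call them a *piece*.

A given value has measure at most $(\mathrm e/(qN))^{|I|}$. So $\mathcal A'$ has measure at most $(4q)^{-|I|}$ when the piece is chosen. We record the consequences.

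- Every piece has $|I|\le i_0$ and measure at least $N^{-i_0}\ge\mathrm e^{-\ell}$.
- The pieces with $|I|=i$ have total measure at most $(4q)^{-i}$.
- Within a piece, for $A$ disjoint from $I$, every value of $\pi|_A$ has probability at most $(K/N)^{|A|}$. This follows from the maximality of $I$.

For each piece, split $\mathcal B$ according to $x_{\pi(I)}$, and discard the parts of measure less than $\mathrm e^{-\ell}$. Discard also the final $\mathcal A'$. The discarded triples have measure at most $\mathrm e^{-i_0}+q^{i_0}\mathrm e^{-\ell}$. By the bound on $\|\nu\|_\infty$, they contribute at least $-4^{-d}$.

*One remaining rectangle.* Consider a piece and one of its remaining parts $\mathcal B'$. On their product, $z_I$ has a fixed value $\zeta$. Thus $\nu(z)=\sum_am_\zeta(a)\chi_a(z)$, where $a$ ranges over the vectors vanishing on $I$, and
$$m_\zeta(a)=\sum_{\operatorname{supp}a'\subseteq I,\ |a+a'|\le2d}m(a+a')\chi_{a'}(\zeta).$$
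Let $M_j$ be the maximum of $|m_\zeta(a)|$ over $|a|=j$. Always $M_j\le q^{|I|}$.

Suppose that $|I|\le d$ and $j\le d$, and write $A=\operatorname{supp}a$. Then $m_\zeta(a)=\mathbb E_{z_A}[\nu_{I\cup A}(\zeta,z_A)\chi_a(z_A)]$. In this case, therefore, $M_j\le\nu_I(\zeta)=m_\zeta(0)$.

Let $\beta(a)$ be the average of $\chi_a$ on $\mathcal B'$. Applying (4.1) to $\sum_{|a|=j}\beta(a)\chi_a$ gives
$$\sum_{|a|=j}\beta(a)^2\le\mathrm e^2(q\ell)^j .$$
Define $\pi a$ by $(\pi a)_{\pi(u)}=a_u$. After averaging over $x\in\mathcal B'$, the terms of $\nu$ of weight $j\ge1$ become
$$g_\pi(s)=\sum_{|a|=j}m_\zeta(a)\,\beta(\pi a)\,\chi_a(s).$$
By thinness, at most $(qN^{3/4})^j$ of the coefficients $m_\zeta(a)$ are non-zero. Within the piece, $\pi a$ takes any given value with probability at most $j!\,(K/N)^j$. Hence, for $\pi$ distributed as in the piece,
$$\mathbb E_\pi\|g_\pi\|_2^2\le\mathrm e^2M_j^2\,\big(q^2\ell jKN^{-1/4}\big)^j .$$

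Let $\omega_\pi$ be the measure of the set of $s$ such that $(\pi,s)$ lies in the piece. Then $\mathbb E_\pi[1/\omega_\pi]\le\mathrm e^\ell$, and so $\mathbb E_\pi[\omega_\pi^{-2/\ell}]\le\mathrm e^2$ by Jensen's inequality. By (4.1) and Cauchy–Schwarz, the average of $g_\pi(s)$ over the piece has absolute value at most
$$\mathrm e^2M_j\big(q^3\ell^2jKN^{-1/4}\big)^{j/2}\le M_j(4q)^{-j}.$$
The last step uses $j\le2d$ and $d\le N^{1/20}$.

*Summation.* If $|I|\le d$, the average of $\nu$ on the rectangle is at least
$$m_\zeta(0)\Big(1-\sum_{j\ge1}(4q)^{-j}\Big)-q^d\sum_{j>d}(4q)^{-j}\ge-4^{-d}.$$
If $|I|=i>d$, this average is at least $-2q^i$. These last rectangles contribute in total at least $-2\sum_{i>d}4^{-i}\ge-4^{-d}$. Adding the three contributions proves the lemma. □

### 4.2. The graphs

Fix $q$ and $0<\varepsilon\le1/2$. Choose $J\subseteq\Gamma$ with $|J|=\lceil q/c\rceil$, and put
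$$\alpha'=\frac{|J|}q,\qquad N=\Big\lfloor\frac k{|J|}\Big\rfloor,\qquad D=\frac{6q^3}{\varepsilon^2},\qquad\Delta=\Big\lceil\frac{20D}\varepsilon\Big\rceil,$$
$$L=\Big\lfloor\frac{\ln N}{100\ln\Delta}\Big\rfloor,\qquad\gamma=\frac1{12L}.$$
Given a graph $B$ on $[N]$ and labels $b_{uv}\in\Gamma$ on its edges, let $G_0$ be the graph on $[N]\times\Gamma$ that joins $(u,a)$ to $(v,a+b_{uv})$ for every edge $uv$ of $B$.

**Lemma 4.2.** *For large $n$, one can choose $B$ and $b$ so that:*

1. *$B$ has maximum degree at most $\Delta$, girth greater than $10L$, and at least $(1-\varepsilon)DN/2$ edges;*
2. *every set of $v\le\sqrt N$ vertices of $B$ spans at most $(1+\gamma)v$ edges;*
3. *every set of at most $k$ vertices of $G_0$ spans at most $(1+2\varepsilon)\alpha'^2qDN/2$ edges.*

*Proof.* Include each edge with probability $D/N$, and choose the labels uniformly. The probability that property 2 fails is at most
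$$\sum_{1\le v\le\sqrt N}\Big(\frac{\mathrm eN}v\Big)^v\Big(\frac{\mathrm evD}{2N}\Big)^{(1+\gamma)v}\le\sum_{v\ge1}\big(4\mathrm eD^2N^{-\gamma/2}\big)^v<\frac1{10},$$
because $N^{-\gamma/2}\le\Delta^{-4}$.

For a fixed set $S$ of at most $k$ vertices, $e_{G_0}(S)$ is a sum of independent variables in $[0,q]$. Its mean is at most $Dk^2/(2qN)=(1+o(1))\alpha'^2qDN/2$. By Chernoff's bound, $S$ violates property 3 with probability at most $\exp(-\varepsilon^2\alpha'^2DN/6)\le\mathrm e^{-qN}$. There are at most $2^{qN}$ sets.

Finally, delete the edges at vertices of degree greater than $\Delta$, and one edge of each cycle of length at most $10L$. The expected numbers of edges deleted in these two steps are at most $(\varepsilon/10)DN/2$ and $2D^{10L}=o(N)$. By Markov's inequality, property 1 then holds with probability at least $4/5-o(1)$. Deleting edges preserves properties 2 and 3. □

Fix these graphs. We say that a local system has *agreement $P$* if, for each edge $uv$ of $B$, it gives probability at least $P$ to the event $z_u+z_v=b_{uv}$.

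**Lemma 4.3.** *Let $0<\delta<1/20$ and $d=\lceil n^\delta\rceil$. Suppose that there is a thin local system of order $2d$ with constant agreement $P>0$. Then every linear formulation of size $R\le\exp(n^\delta)$ has ratio at most*
$$\frac{(1+2\varepsilon)\alpha'}{(1-\varepsilon)P}+o(1).$$

*Proof.* Add $n-qN$ isolated vertices to $G_0$. Since $n\ge k/\alpha'$, there are at least $k-|J|N$ of them. For $x\in\Gamma^N$, let $S_x$ consist of the pairs $(u,a)$ with $a\in x_u+J$, completed to a $k$-set by fixed isolated vertices.

Let $G_{\pi,s}$ be the image of $G_0$ under $(u,a)\mapsto(\pi(u),a+s_u)$. With $z$ as in Lemma 4.1, we have $e_{G_{\pi,s}}(S_x)=e_{G_0}(S_z)$. Put
$$\tau=\mathbb E[\nu(z)\,e_{G_0}(S_z)]-1 .$$
Each edge of $B$ with $z_u+z_v=b_{uv}$ gives $|J|$ edges inside $S_z$. Hence $P\alpha'q(1-\varepsilon)DN/2-1\le\tau\le n^2$.

Suppose that the formulation has value at most $\tau$ on every $G_{\pi,s}$. By (2.1), $\tau-e_{G_0}(S_z)$ is a sum of $R+1$ products $a_i(\pi,s)b_i(x)$ of non-negative functions. Each product is at most $n^2$. Decomposing both factors into level sets, it is at most $n^2$ times a convex combination of indicators of rectangles.

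Multiply by $\nu(z)$ and take expectations. Lemma 4.1 gives $-1\ge-3(R+1)n^24^{-d}$, which is false for large $n$. So the value exceeds $\tau$ on a graph isomorphic to $G_0$. Property 3 bounds the optimum of that graph. □

### 4.3. Two local systems

Thinness will follow from a counting argument. Let $Y\subseteq[N]$. A set $A$ is *tied to $Y$* if some subgraph of $B$, with at most $4L|A|$ vertices outside $Y$, connects each vertex of $A\setminus Y$ to $Y$ or to another vertex of $A$.

**Lemma 4.4.** *If $|Y|\le\sqrt N$, then at most $N^{3j/4}$ sets of size $j$ are tied to $Y$.*

*Proof.* Such a set $A$ is covered by a forest with at most $4Lj$ edges, in which each tree is of one of two kinds. Either it is rooted in $Y$ and meets $A$, or it contains at least two vertices of $A$. Given the kinds of the trees, there are at most $N^{j/2}$ choices for the roots.

Describe a tour of the forest by a word of length $10Lj$ over $\Delta+4$ letters. These are $\Delta$ moves, a mark for the vertices of $A$, one opening letter for each kind of tree, and a blank. There are at most $\Delta^{20Lj}\le N^{j/5}$ such words. □

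We will also use a consequence of large girth. In a graph with $h$ vertices and girth greater than $2L$, a non-backtracking walk of length at most $L$ is determined by its ends. So, for $j\ge L$, at most
$$h^{\lceil j/L\rceil}\le h^{2j/L}\tag{4.2}$$
non-backtracking walks of length $j$ start at a given vertex.

The first system adapts the Gaussian construction of Charikar et al. (2009).

**Lemma 4.5.** *For every $P<1$ there is $\delta>0$ such that, for large $n$, there is a thin local system of order $2d$, $d=\lceil n^\delta\rceil$, with agreement $P$.*

*Proof.* Fix $p<1$ close to 1. For vertices $v,w$ of $G_0$, put
$$\Sigma_{vw}=p^{\operatorname{dist}(v,w)}\mathbf 1[\operatorname{dist}(v,w)<L]+(1-p)\mathbf 1[v=w].$$
We show that $\Sigma$ is positive definite on every set $U$ of at most $2dq$ vertices.

As a cover of $B$, the graph $G_0$ has girth greater than $10L$. Let $H$ consist of $U$ and all paths of length less than $L$ between vertices of $U$. It has $h\le(2dq)^2L$ vertices, and $h\le p^{-L/4}$ if $\delta$ is small enough.

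Let $A_j$ count the non-backtracking walks of length $j$ in $H$, and let $D_H$ be the diagonal degree matrix. By (4.2), $\|A_j\|\le p^{-j/2}$ for $j\ge L$. The recurrences $A_1^2=A_2+D_H$ and $A_1A_j=A_{j+1}+(D_H-I)A_{j-1}$, $j\ge2$, give
$$\big(I-yA_1+y^2(D_H-I)\big)\sum_{j\ge0}y^jA_j=(1-y^2)I\qquad(0\le y\le p).$$
The symmetric matrix $\sum_jy^jA_j$ is thus invertible on this interval. It equals $I$ at $y=0$, so by continuity it is positive definite at $y=p$. Its terms with $j\ge L$ have total norm $o(1)$. Its other terms, restricted to $U$, sum to $\Sigma-(1-p)I$. This proves the claim.

For $|T|\le2d$, take a centered Gaussian vector $g$ on $T\times\Gamma$ with covariance $\Sigma$. Let $z_u$ be the label $a$ that maximizes $g(u,a)$. These distributions are consistent.

By the girth condition, for an edge $uv$ the pairs $(g(u,a),g(v,a+b_{uv}))$, $a\in\Gamma$, are independent. Each has correlation $p/(2-p)$. So the agreement tends to 1 as $p\to1$.

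If $u$ is at distance at least $L$ in $B$ from the rest of $T$, then $z_u$ is uniform and independent of the other labels. Hence $m(a)\ne0$ implies that $\operatorname{supp}a\setminus I$ is tied to $I$. Lemma 4.4 gives thinness. □

The second system starts from the distribution that copies a label across each edge with probability $p$. We cancel its long-range correlations by inclusion–exclusion along paths.

**Lemma 4.6.** *Let $2\le 2d\le2N^{1/20}$ and $0<p\le\frac18(8Ld)^{-3/L}$. For large $n$, there is a thin local system of order $2d$ with agreement $p$.*

*Proof.* Call a set of edges of $B$ *small* if it covers at most $\sqrt N/2$ vertices. For $T\subseteq[N]$, a set of edges $U$ is a *$T$-web* if both of the following hold:

- every vertex of $U$ outside $T$ has degree at least 2 in $U$;
- $U$ has no path with $L$ edges whose inner vertices all lie outside $T$ and have degree 2 in $U$.

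The union of two $T$-webs is a $T$-web. Indeed, a forbidden path in the union would lie entirely in the web containing its first edge.

*Step 1: the size of webs.* Let $|I|\le N^{1/4}$. Choose $Y\supseteq I$ maximizing $e_B(Y)-(1+2\gamma)|Y|$ among the sets with at most $\sqrt N$ vertices. By property 2,
$$|Y|\le(1+2\gamma)|I|/\gamma\le\sqrt N/2 .$$
In particular, $Y=\emptyset$ if $I=\emptyset$. We claim that, for every $A$,
$$\text{a small }(Y\cup A)\text{-web has at most }4L|A|\text{ vertices outside }Y.\tag{4.3}$$

Let the web have $v$ vertices outside $Y$, and let $v'$ of its edges meet these vertices. By the choice of $Y$, we have $v'\le(1+2\gamma)v$. Call one of the $v$ vertices *plain* if it is outside $A$ and has degree 2.

Summing degrees shows that at most $4\gamma v+|A|$ of the $v$ vertices have degree 3 or more. So the number $v_0$ of non-plain ones is at most $4\gamma v+2|A|$.

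Join the $v'$ edges into chains through the plain vertices. Each chain has fewer than $L$ edges, and the girth excludes cycles of plain vertices. The number of chains is $v'-(v-v_0)\le2\gamma v+v_0$. Thus
$$v\le L(2\gamma v+v_0)\le v/2+2L|A|,$$
which proves (4.3).

Take $I=\emptyset$ and $|T|\le2d$. Every small $T$-web has at most $4L|T|\le8Ld$ vertices, so the union of two of them is again small. Consequently there is a largest small $T$-web $H(T)$, and it has at most $4L|T|$ vertices.

*Step 2: the moments.* A *window* is a path of $B$ with $L$ edges. A *turn* at a vertex is a pair of edges meeting there. A family of windows is *linear* if, at each vertex, the distinct turns used by its windows are pairwise disjoint.

For $\varphi:E(B)\to\Gamma$, let $|\varphi|$ be the size of its support, and let $(\partial\varphi)_u=\sum_{e\ni u}\varphi_e$. Put
$$w(\varphi)=\sum_{\mathcal W}(-1)^{|\mathcal W|},$$
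where $\mathcal W$ ranges over the linear families of windows on each of which $\varphi$ is a non-zero constant. The empty family is included.

Suppose that $\partial\varphi$ vanishes outside $T$ and that $w(\varphi)\ne0$. We claim that $\operatorname{supp}\varphi$ is a $T$-web. It has no leaf outside $T$. If it had a forbidden path, $\varphi$ would be constant on that path. Only one turn of $\operatorname{supp}\varphi$ exists at each inner vertex of the path, so adding or removing this window would preserve linearity. This sign-reversing involution would give $w(\varphi)=0$.

For $|a|\le2d$, define
$$m(a)=\sum_{\partial\varphi=a,\ \operatorname{supp}\varphi\text{ small}}p^{|\varphi|}\,w(\varphi)\prod_e\chi_{\varphi_e}(b_e),\qquad\nu_T=\sum_{\operatorname{supp}a\subseteq T}m(a)\chi_a .$$
The functions $\nu_T$ are consistent by construction. They have mean $m(0)=1$, because $H(\emptyset)$ is empty.

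*Step 3: positivity.* Write $H=H(T)$ and $y_{uv}=z_u+z_v+b_{uv}$. Every $\varphi$ that contributes to $\nu_T$ is supported in $H$. So $\nu_T$ is the average, over the labels outside $T$, of
$$\Phi(z)=\sum_{\varphi\in\Gamma^H}p^{|\varphi|}\,w(\varphi)\prod_{e\in H}\chi_{\varphi_e}(y_e).$$
We show that $\Phi>0$ everywhere.

The turns of a linear family link each edge to at most one other edge at each of its ends. They therefore arrange the covered edges into edge-disjoint trails, open or closed, each with at least $L$ edges. The function $\varphi$ is a non-zero constant on each window exactly when it is so on each trail.

Put $K(y)=1-p+pq\,\mathbf 1[y=0]\ge1/2$. Summing over $\varphi$ first, we get
$$\frac{\Phi(z)}{\prod_{e\in H}K(y_e)}=\sum_{\mathcal W\text{ linear in }H}(-1)^{|\mathcal W|}\prod_{\text{trails }Q\text{ of }\mathcal W}\frac{p^{|Q|}\big(q\,\mathbf 1[\sum_{e\in Q}y_e=0]-1\big)}{\prod_{e\in Q}K(y_e)} .$$
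The empty family contributes 1.

A trail with $j$ edges carries at most $2^j$ families of windows, and its factor has absolute value at most $q(2p)^j$. By (4.2), $H$ has at most $(8Ld)^{3j/L}$ such trails. The non-empty families thus contribute, in absolute value, at most
$$\exp\Big(\sum_{j\ge L}q\,\big(4p\,(8Ld)^{3/L}\big)^j\Big)-1\le\exp\big(q2^{1-L}\big)-1=o(1).$$

*Step 4: agreement and thinness.* Let $T=\{u,v\}$ be an edge of $B$. The web $H(T)$ has at most $8L$ vertices, so it is a forest with leaves in $T$. By the girth condition, it is the edge $uv$ itself. Hence $\nu_T=K(y_{uv})$, and the agreement is $(1-p+pq)/q\ge p$.

Finally, let $m(a)\ne0$ and $A=\operatorname{supp}a\setminus I$, and take $Y$ from Step 1. Some $\varphi$ with $\partial\varphi=a$ has as its support a small $(Y\cup A)$-web. The values of $a$ sum to zero on each component of this web. So every vertex of $A$ is connected in it to another vertex of $\operatorname{supp}a$. By (4.3), $A$ is tied to $Y$, and Lemma 4.4 applies. □

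**Theorem 4.7.** *Fix $c>1$.*

1. *For every $\eta>0$ there is $\delta>0$ such that, for large $n$, every linear formulation of DSP of size at most $\exp(n^\delta)$ has ratio at most $1/c+\eta$.*
2. *For every $\delta\in(0,1)$ and large $n$, every linear formulation of size at most $\exp(n^\delta)$ has ratio at most $900\,c^{-1+900\delta}$.*

*Proof.* For the first statement, note that $\alpha'\le1/c+1/q$. Take $q$ large, $\varepsilon$ small and $P$ close to 1, and apply Lemmas 4.5 and 4.3.

The second statement is trivial if $c<2$ or $\delta>1/900$. Otherwise, let $q$ be the power of two in $(c/2,c]$, and let $\varepsilon=1/2$. Then $\alpha'<2/c$ and $\Delta=960q^3$.

For $d=\lceil n^\delta\rceil$, the quantity $(8Ld)^{3/L}$ tends to $\Delta^{300\delta}$. So Lemma 4.6 applies with $p=\Delta^{-300\delta}/9$. By Lemma 4.3, the ratio is at most
$$\frac{72}c\,(960c^3)^{300\delta}+o(1)\le900\,c^{-1+900\delta}.\qquad\square$$

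## 5. The barrier $1/\sqrt c$

We now show that Corollary 3.5 is almost optimal for formulations of subexponential size. We use a constraint–variable graph of the kind considered by Bhaskara et al. (2012), together with the following result.

**Theorem 5.1** (Pelleriti and Pokutta 2026, Main Theorem 1). *There are absolute constants $c_1,c_2>0$ with the following property. Let $\phi(x)$ and $\psi(y)$ be $2d$-wise uniform strings in $\{-1,1\}^m$ when $x$ and $y$ are uniform in finite sets. Let $\mathcal M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $d$. Let $T_\lambda$ denote the noise operator. If $\mathbb E_y(T_{\lambda^2}F_y)(\psi(y))\le-\eta$ for some $0<\lambda<1$ and $\eta>0$, then*
$$\eta\exp\big(c_1d(1-\lambda)^{3/2}\big)\le c_2\min\big\{\operatorname{rank}_+\mathcal M,\ (\operatorname{rank}_{\rm psd}\mathcal M)^2\big\}.$$

We also use the semidefinite analogue of (2.1). A formulation of size $R$ with value at most $\tau$ on a family of graphs bounds the corresponding rank of the matrix $(\tau-e_G(S))$ by $R+1$ (see Theorem 2.4 of the same paper).

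**Theorem 5.2.** *For every $c\ge4$ there is $\kappa>0$ such that, for large $n$, every linear or semidefinite formulation of DSP of size at most $\exp(\kappa n)$ has ratio at most $16(\log_2c+5)/\sqrt c$.*

*Proof.* Let $q=2^t$ be the largest power of two with $q^2\le c$, and put $h=2t+5$. We prove the bound $8h/q$, which suffices, and we may assume $8h<q$. Put $D=q^7$, $N=\lfloor k/(2qD)\rfloor$ and $M=qDN$. Then $2M\le k\le3M$.

*The graphs.* For $j\in[M]$ and $i\in\mathbb F_q$, choose $v_{ji}\in[N]$ and $b^0_{ji}\in\mathbb F_q$ uniformly and independently. For an array $b=(b_{ji})$, define a bipartite graph $G_b$ as follows.

- Its left vertices are the pairs $(j,w)$, where $w:\mathbb F_q\to\mathbb F_q$ is affine.
- Its right vertices are $D$ copies of each triple $(i,v,a)\in\mathbb F_q\times[N]\times\mathbb F_q$.
- For each $i$, the vertex $(j,w)$ is joined to all copies of $(i,v_{ji},w(i)+b_{ji})$.

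This uses $(q^2+q)M$ vertices. Add isolated vertices to reach $n$; there are at least $k-2M$ of them.

Let $y$ consist of affine functions $w_j$ and field elements $a_{iv}$. Put $\psi(y)_{ji}=w_j(i)+a_{i,v_{ji}}$. Let $S_y$ contain the vertices $(j,w_j)$, all copies of the triples $(i,v,a_{iv})$, and $k-2M$ fixed isolated vertices. Then
$$e_{G_b}(S_y)=D\cdot\big|\{(j,i):b_{ji}=\psi(y)_{ji}\}\big| .$$
Translating $w$ by $w_j$ and $a$ by $a_{iv}$ shows that $G_{b^0+\psi(y)}$ is isomorphic to $G_{b^0}$.

*The optimum is small.* Fix a set $\mathcal R$ of at most $3qN$ triples. Let $n_{jw}$ be the number of triples of $\mathcal R$ adjacent to $(j,w)$ in $G_{b^0}$. It is a sum of independent indicators with total mean at most 3. Hence $\mathbb E\,2^{n_{jw}}\le\mathrm e^3<32$, and $\mathbb E\,(n_{jw}-h)_+\le q^{-2}$.

The variables $Y_j=\sum_w(n_{jw}-h)_+$ are independent, lie in $[0,q^3]$, and have mean at most 1. By Hoeffding's inequality, $\sum_jY_j>2M$ has probability at most $\exp(-2q^2N)$. There are at most $2^{q^2N}$ sets $\mathcal R$, so with probability $1-o(1)$ this happens for none of them.

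For a fixed left part, a best right part with $3M$ vertices consists of all the copies of $3qN$ triples. Therefore
$$\mathrm{OPT}(G_{b^0})\le D(3Mh+2M)\le4hDM .$$

*Bounded independence.* Consider the incidence graph that joins each $j$ to the $q$ pairs $(i,v_{ji})$. A non-trivial linear relation among $e$ of the forms $\psi(\cdot)_{ji}$ selects $e$ edges of this graph. Each $j$ involved has at least three selected edges, because two values of an affine function are linearly independent. Each pair $(i,v)$ involved has at least two. So these edges cover at most $5e/6$ vertices.

Any $e$ prescribed edges are present with probability at most $N^{-e}$. Thus the probability that some $u\le\kappa'N$ vertices span at least $6u/5$ edges is at most
$$\sum_{1\le u\le\kappa'N}\big(C(u/N)^{1/5}\big)^u,$$
where $C$ depends only on $q$. This is less than $1/2$ for a small constant $\kappa'>0$.

Fix choices for which this event fails and the bound on the optimum holds. Written in bits, the strings $\psi(y)$ and $\phi(y')=b^0+\psi(y')$ are then $\lfloor\kappa'N\rfloor$-wise uniform.

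*The rank bound.* Let $F_y(b)=\frac12-e_{G_b}(S_y)/(qDM)$, a polynomial of degree $t$ in the bits of $b$. Since $8h<q$, the entries $F_y(\phi(y'))$ lie in $[0,1]$. For a constant $\lambda$ close to 1,
$$(T_{\lambda^2}F_y)(\psi(y))=\frac12-\Big(\frac{1+\lambda^2}2\Big)^t\le-\frac14 .$$
By Theorem 5.1, both ranks are $\exp(\Omega(n))$. So, for small $\kappa$, a formulation of size at most $\exp(\kappa n)$ has value greater than $qDM/2$ on some graph $G_{\phi(y')}$. Its ratio is at most $4hDM/(qDM/2)=8h/q$. □

## 6. Comparisons

Table 1 collects the bounds, for fixed $c$ and large $n$. The positive entry of its first row follows from Lemma 3.2 of Billionnet and Roupin (2008) and Lemma 2.1 above.

| Formulations | Size | Ratio achieved | No ratio above |
|---|---|---|---|
| Linear | polynomial to $\exp(n^{o(1)})$ | $1/c-o(1)$ | $1/c+o(1)$ |
| Linear | $\exp(n^\delta)$, $0<\delta<1$ | $\max(1/c+\varepsilon,\ c^{-1+\delta/2}/17)$ | $900\,c^{-1+900\delta}$ |
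| Linear or semidefinite, $c\ge4$ | $\exp(n^{1-1/\ln c})$ to $\exp(\kappa n)$ | $1/(29\sqrt c)$ | $16(\log_2c+5)/\sqrt c$ |

TABLE 1. *Best worst-case ratios for DSP with $n=ck$*

The order between linear and semidefinite programming depends on the size allowed. For $c=2$, a semidefinite program of polynomial size gives about $0.622$, whereas no linear formulation of size $\exp(n^{o(1)})$ exceeds $0.5+o(1)$. For fixed $\delta$ and large $c$, Algorithm 2 improves on the polynomial-time ratio $\Theta((\log c)/c)$ by a power of $c$. Near the top of the subexponential range, semidefinite formulations can gain at most a factor $O(\log c)$ over linear ones.

## 7. Conclusion

For formulations whose constraints do not depend on the graph, the conjecture of Billionnet and Roupin holds at every size $\exp(n^{o(1)})$ and fails at every size $\exp(n^\delta)$ with $\delta>0$ fixed. For large $c$, the exponent of the best ratio moves from $-1$ to $-1/2$ as $\delta$ goes from 0 to 1.

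The exponent $-1+\delta/2$ of Algorithm 2 is therefore correct at both ends. In between, we have determined the gain in the exponent only up to a constant factor, and we made no attempt to optimize the constant 900. Is $-1+\delta/2$ the true exponent for every $\delta\in(0,1)$?
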